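# Minimax Bayesian Active Learning by Power Mean Objective Cost of Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

One-step-look-ahead Bayesian active learning requests the label that most reduces a measure of uncertainty in expectation. For Soft MOCU, a smoothed mean objective cost of uncertainty (MOCU), Zhao et al. (2021a) proved convergence to the optimal classifier when the feature space and the model class are finite, without a rate. We first show that their conclusion holds on arbitrary spaces and for arbitrary priors. We then show that, however its smoothing parameter is adapted, Soft MOCU can require $\Omega(1/\varepsilon)$ labels to reach excess error $\varepsilon$ when $O(\log(1/\varepsilon))$ suffice. This leads to a different concave approximation, *Power MOCU*, which also converges for every prior and has finite-sample guarantees. For models of finite linear dimension with a hard margin, its error decays exponentially, with the best possible worst-case exponent up to a constant factor. Under Tsybakov noise, one fixed schedule attains the minimax rate, up to logarithms, for priors with polynomial spectral decay and for priors on Lipschitz or Hölder functions. The matching lower bounds apply to all adaptive strategies.

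## 1 INTRODUCTION

When labels are costly, a learner can save effort by choosing which inputs to have labeled. In the Bayesian approach it maintains a posterior over models and scores each candidate with an acquisition function. Planning many queries ahead is rarely feasible, so most acquisition functions look one query ahead. This paper asks how label-efficient such a rule can be over a long run.

Several Bayesian methods aim to identify the model or its equivalence class. BALD (Houlsby et al., 2011) maximizes information about the parameter. For finitely many hypotheses, Golovin et al. (2010), Naghshvar et al. (2013) and Chen et al. (2017) bound the query cost of greedy rules. Mussmann (2026) gives a tight approximation ratio for the myopic rule in Bayesian linear regression, where the design does not depend on the observed responses.

A second family targets classification error. Expected loss reduction (Roy and McCallum, 2001) greedily reduces MOCU (Yoon et al., 2013), but it can stall. Soft MOCU (Zhao et al., 2021a), Weighted MOCU (Zhao et al., 2021b) and the proper-score method BEMPS (Tan et al., 2021) avoid stalling. Their convergence theorems are the closest results to ours. They assume a finite pool and positive prior mass on the true model, and they give no rate.

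Optimal rates are known for frequentist algorithms designed for particular model classes. Examples are Minsker (2012) and Locatelli et al. (2017) for Hölder functions, and Gentile et al. (2022) for linear models. We know of no comparable result for a MOCU-based rule.

In this paper, we remove the finiteness assumptions from Theorem 1 of Zhao et al. (2021a). We also show that tuning the smoothing parameter during learning, which they suggest as future work, cannot make Soft MOCU label-efficient in the worst case. We then introduce Power MOCU and prove that its one-step-look-ahead rule is minimax optimal, up to logarithms, over parametric and nonparametric classes of priors simultaneously. The rule handles any number of classes and takes no dimension, smoothness or margin parameter as input.

## 2 BACKGROUND

We begin with the learning objective, the query protocol, and the quantities that measure the difficulty of a problem.

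### 2.1 Mean Objective Cost of Uncertainty

Let $(\mathcal X,\mu)$ and $(\Theta,\pi^0)$ be arbitrary probability spaces, and let there be $M\ge2$ labels. The vector $f_\theta(x)=(p(y|x,\theta))_y$ is jointly measurable in $(x,\theta)$. We write $|\cdot|$ for the Euclidean norm, $\psi_\theta(x)$ for the smallest label maximizing $p(y|x,\theta)$, and $\mathrm{gap}_\theta(x)$ for the difference between the two largest entries of $f_\theta(x)$.

The regret of label $y$ and its mean under a distribution $\pi$ are
$$\rho_y(x,\theta)=\max_jp(j|x,\theta)-p(y|x,\theta),\qquad R_y(x)=\mathbb E_\pi\rho_y(x,\theta).$$
The optimal Bayesian classifier (OBC) predicts a label minimizing $R_y(x)$. Its expected excess error is MOCU:
$$\mathcal M(\pi)=\int m\,d\mu,\qquad m(x)=\min_yR_y(x).$$

### 2.2 Pool-based Bayesian Active Learning

The true parameter $\theta_r$ is drawn from $\pi^0$. At step $n\ge0$ the learner selects $x_n\in\mathcal X$, receives a fresh label from $p(\cdot|x_n,\theta_r)$, and updates $\pi^n$ to $\pi^{n+1}$. As in Zhao et al. (2021a), a candidate may be queried repeatedly.

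A concave functional $\Phi$ defines the nonnegative acquisition function
$$U(z;\pi)=\Phi(\pi)-\mathbb E_{p(y|z)}\Phi(\pi(\cdot|z,y)).\tag{1}$$
A maximizer need not exist. We therefore call a deterministic rule *greedy* if $U(x_n;\pi^n)\ge\frac12\sup_zU(z;\pi^n)$ at every step. Such a rule has finitely many possible histories at each step, so no measurable selection is needed.

Under any rule, $\mathcal M(\pi^n)$ is a bounded nonnegative supermartingale. Hence
$$\mathcal E_n:=\mathbb E\,\mathcal M(\pi^n)$$
is nonincreasing, and $\mathcal E_n\to0$ implies $\mathcal M(\pi^n)\to0$ almost surely (a.s.). This convergence then holds conditionally on $\theta_r$ for $\pi^0$-almost every $\theta_r$, including every $\theta_r$ with positive prior mass.

### 2.3 Measures of Problem Difficulty

The following quantities enter only the analysis.

**Margin.** For $\Delta\in(0,1]$, put
$$w(x)=\mathbb E_\pi\max_y\rho_y\mathbb 1\{\rho_y<\Delta\},\qquad W_\pi(\Delta)=\int w\,d\mu,\qquad W=W_{\pi^0}.$$
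Always $W(\Delta)\le\Delta$. A hard margin means $W(\Delta)=0$. Tsybakov's condition $\mu\{\mathrm{gap}_\theta\le u\}\le Au^\beta$ implies $W(\Delta)\le A\Delta^{1+\beta}$.

**Spectrum.** Let $C_\pi$ be the covariance operator of $f_\theta$ in $L^2(\mu;\mathbb R^M)$ under $\pi$. Its trace is at most 1. If $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $C_{\pi^0}$, then
$$T(d):=\sum_{i>d}\lambda_i\to0\quad\text{as }d\to\infty.$$
Given $d\ge1$, let $V$ be spanned by the eigenfunctions of the positive eigenvalues among $\lambda_1,\dots,\lambda_d$. Set $\tilde f_\theta=f_\theta-\mathbb E_{\pi^0}f_\theta$ and $T_\pi=\mathbb E_\pi\inf_{g\in V}\|\tilde f_\theta-g\|^2_{L^2(\mu)}$. Both $W_\pi$ and $T_\pi$ are linear in $\pi$, so
$$\mathbb EW_{\pi^n}(\Delta)=W(\Delta),\qquad \mathbb ET_{\pi^n}=T(d).\tag{2}$$

**Packing.** We call a problem *Lipschitz* if $\mathcal X$ has a metric, with measurable balls, such that $|f_\theta(x)-f_\theta(z)|\le\mathrm{dist}(x,z)$ for all $\theta,x,z$. Let $N(u)$ be a finite bound, valid for every $\theta$, on the size of any subset of $\{x:\mathrm{gap}_\theta(x)\le16u\}$ whose pairwise distances exceed $u/6$. This is an analogue of the covering numbers behind the zooming dimension of Kleinberg et al. (2008).

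## 3 METHODS

We first determine what Soft MOCU can and cannot guarantee. We then define Power MOCU and prove the main theorem.

### 3.1 Analysis of Soft-MOCU-based Active Learning

Up to a term linear in $\pi$, which cancels in (1), Soft MOCU is
$$-\int F_k(\mathbb E_\pi f_\theta(x))\,\mu(dx),\qquad F_k(p)=\frac1k\log\sum_ye^{kp_y}.$$
Denote its acquisition function by $U^s$.

**Proposition 1** *For arbitrary $(\mathcal X,\mu)$, $(\Theta,\pi^0)$ and fixed $k>0$, every greedy rule for $U^s$ satisfies $\mathcal M(\pi^n)\to0$ a.s.*

This contains Theorem 1 of Zhao et al. (2021a). As in the Gaussian process analysis of Bect et al. (2019), the proof uses summability of the one-step gains. No candidate needs to be queried infinitely often.

**Proof.** The quadratic form $v^T\nabla^2F_k(p)v$ is $k$ times the variance of the entries of $v$ under the softmax weights. On the simplex these weights are at least $e^{-k}/M$. If the entries of $v$ sum to zero, the form is therefore at least $2\kappa|v|^2$, where $\kappa=ke^{-k}/(2M)$.

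Observing $y$ at $z$ changes the predictive vector at $x$ by $\mathrm{Cov}_\pi(f_\theta(x),p(y|z,\theta))/p(y|z)$. This change has mean zero. Taylor's theorem and $p(y|z)\le1$ give
$$U^s(z;\pi)\ge\kappa\int\|\mathrm{Cov}_\pi(f_\theta(x),f_\theta(z))\|_F^2\,\mu(dx).$$
Averaging over $z\sim\mu$ yields $\sup_zU^s\ge\kappa\|C_\pi\|_{HS}^2$, in Hilbert–Schmidt norm.

Since $F_k$ varies by at most 1 on the simplex, the expected gains of the selected queries sum to at most 1. Thus some $t<n$ has $\mathbb E\|C_{\pi^t}\|^2_{HS}\le2/(\kappa n)$.

Splitting the trace over $V$ and $V^\perp$ gives $\operatorname{tr}C_\pi\le\sqrt d\,\|C_\pi\|_{HS}+T_\pi$. The regret of the OBC at $x$ is at most $\sqrt2|f_\theta(x)-\mathbb E_\pi f_\theta(x)|$, so $\mathcal M(\pi)^2\le2\operatorname{tr}C_\pi$. By (2),
$$\mathcal E_n^2\le\mathcal E_t^2\le2\sqrt{2d/(\kappa n)}+2T(d).$$
Let $n\to\infty$ and then $d\to\infty$. □

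Convergence can nevertheless be slow on very simple problems.

**Proposition 2** *For each $0<\varepsilon\le1/16000$ there is a binary problem with $|\mathcal X|=2$, $|\Theta|=4$, $T(2)=0$ and $W(0.3)=0$ on which every greedy Soft MOCU rule has $\mathcal E_n\ge2\varepsilon$ for all $n\le1/(2000\varepsilon)$. This holds even if $k\in(0,\infty)$ is chosen from the history at each step.*

**Proof.** Let $\eta=10\varepsilon$ and let $\mu$ be uniform on $\{x',x''\}$. The probabilities of label 1 at the two points are independent under the prior:

- At $x'$ it equals $0.1$ with probability $\eta$, and $0.9$ otherwise.
- At $x''$ it equals $0.7\pm2\sqrt\eta$, with equal probabilities.

The stated conditions hold, and a query changes only the prediction at the queried point. If the probability of label 1 there has posterior mean $p$ and variance $v$, the change in $p$ has variance $v^2/(p(1-p))$.

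Before $x'$ is queried, the variance of its change is at most $(0.64\eta)^2/0.09\le5\eta^2$. Its current and updated predictions lie in $[0.9-7.2\eta,\,0.9]\subset[0.8,0.9]$.

Predictions at $x''$ always lie in $[0.65,0.75]$, and the variance of their change is at most $86\eta^2$. While $|p-0.7|\le\sqrt\eta$, we have $v=4\eta-(p-0.7)^2\ge3\eta$, so this variance is at least $36\eta^2$.

As a function of $p$, $F_k''(p)=k\operatorname{sech}^2(k(p-\frac12))$ decreases on $[\frac12,1]$. In particular, for every $k$,
$$\sup_{[0.8,0.9]}F_k''\le3\inf_{[0.65,0.75]}F_k''.\tag{3}$$
Taylor's theorem gives $U^s(x'')\ge\frac{36}{15}U^s(x')>2U^s(x')$. The rule therefore queries only $x''$ until its prediction leaves $0.7\pm\sqrt\eta$.

By the $L^2$ maximal inequality for martingales, this happens within $n$ steps with probability at most $86n\eta\le\frac12$. Otherwise $\mathcal M(\pi^n)=0.4\eta=4\varepsilon$. □

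The convex functions of the Brier and logarithmic scores also satisfy (3), so the same lower bound applies to these two forms of BEMPS. In each case, a mistake of posterior probability $\eta$ costs order $\eta$ but contributes only order $\eta^2$ to the acquisition function. Uncertainty that is irrelevant to classification can then outbid it.

### 3.2 Power-MOCU-based Active Learning

To make the gain proportional to the cost, we raise the regret to a power slightly below one. First split the regret of label $y$ according to which label is optimal:
$$r_{yj}(x)=\mathbb E_\pi[\rho_y(x,\theta)\mathbb 1\{\psi_\theta(x)=j\}],\qquad R_y=\sum_{j\ne y}r_{yj}.$$
For $k\ge k_*:=2+\log(M-1)$, define *Power MOCU* by
$$\Phi_k(\pi)=\int\min_y\sum_{j\ne y}r_{yj}(x)^{1-1/k}\,\mu(dx),\tag{4}$$
and let $U_k$ be its acquisition function (1).

Each $r_{yj}$ is linear in $\pi$ and lies in $[0,1]$. Hence $\Phi_k$ is concave and decreases to $\mathcal M$ as $k\to\infty$. It vanishes exactly when MOCU does. Evaluating it takes $M(M-1)$ posterior averages per test point, compared with $M$ for Soft MOCU.

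For two classes, (4) is $\int m^{1-1/k}d\mu$. The idea of a concave transform of pointwise MOCU appears in Weighted MOCU (Zhao et al., 2021b), which uses $m(1-cm)$. Our analysis depends on the unbounded curvature of the power at zero.

With more classes, the splitting over $j$ matters. Consider one candidate and two equally likely models, $(0.36,0.38,0.26)$ and $(0.36,0.26,0.38)$. Then $m=0.02$ both before and after any single label, so every function of $m$ alone has zero gain.

### 3.3 Theoretical Label Complexity Guarantee

In Lemmas 1–5, fix $\pi$ and $k\ge k_*$. Let $a=a(x)$ be the smallest label attaining the minimum in (4), and write
$$\alpha=\frac1k,\quad h(x)=R_a(x),\quad q(x)=\mathbb E_\pi\rho_a(x,\theta)^2,\quad H=\int h\,d\mu,\quad G=\sup_zU_k(z;\pi).$$

**Lemma 1** *We have $m\le h\le e\,m$ and*
$$\mathcal M(\pi)\le H\le\Phi_k(\pi)\le e\int h^{1-\alpha}d\mu\le eH^{1-\alpha}.$$

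**Proof.** Subadditivity and concavity of the power give
$$R_y^{1-\alpha}\le\sum_{j\ne y}r_{yj}^{1-\alpha}\le(M-1)^\alpha R_y^{1-\alpha}.$$
Comparing $a$ with the OBC label gives $h\le(M-1)^{1/(k-1)}m\le e\,m$. The remaining claims follow from $h\le h^{1-\alpha}$, $(M-1)^\alpha\le e$ and Jensen's inequality. □

When $h(x)>0$, let $j$ range over the labels with $r_{aj}(x)>0$. Define weights $\omega_j=r_{aj}/h$, which sum to one, and tilted posteriors
$$\pi_{x,j}(d\theta)=\frac{\rho_a(x,\theta)\mathbb 1\{\psi_\theta(x)=j\}}{r_{aj}(x)}\,\pi(d\theta).$$
Put
$$K_{x,j}(z)=\mathbb E_{\pi_{x,j}}f_\theta(z)-\mathbb E_\pi f_\theta(z),\qquad S(x,z)=\sum_j\omega_j|K_{x,j}(z)|^2,$$
with $S(x,z)=0$ if $h(x)=0$. Thus $S(x,z)$ measures how much the label distribution at $z$ would shift if label $a$ were wrong at $x$.

**Lemma 2** *For every $z$,*
$$U_k(z;\pi)\ge\frac1{2k}\int h(x)^{1-\alpha}S(x,z)\,\mu(dx).$$

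The weight of $x$ in this bound is at least its regret, however small that regret is.

**Proof.** Fix $x,j$ and set $P=\mathbb E_{\pi_{x,j}}f_\theta(z)$ and $Q=\mathbb E_\pi f_\theta(z)$. Label $y$ occurs at $z$ with probability $Q_y$ and multiplies $r_{aj}$ by $P_y/Q_y$. In expectation, $r_{aj}^{1-\alpha}$ is therefore multiplied by $\sum_yP_y^{1-\alpha}Q_y^\alpha$, the coefficient of Chernoff (1952).

Since $\alpha\le\frac12$, the weighted AM–GM inequality gives
$$P_y^{1-\alpha}Q_y^\alpha\le(1-2\alpha)P_y+2\alpha\sqrt{P_yQ_y}.$$
Summing over $y$,
$$1-\sum_yP_y^{1-\alpha}Q_y^\alpha\ge\alpha\sum_y\big(\sqrt{P_y}-\sqrt{Q_y}\big)^2\ge\frac\alpha4\|P-Q\|_1^2\ge\frac\alpha2|P-Q|^2.$$
The second step is Cauchy–Schwarz, and the third uses $\sum_y(P_y-Q_y)=0$.

After the update, the minimum in (4) is at most its value at the old label $a$, and terms with $r_{aj}=0$ remain zero. Sum over $j$, use $r_{aj}^{1-\alpha}\ge\omega_jh^{1-\alpha}$, and integrate. □

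Let $b_j\in\mathbb R^M$ have entry $1$ at $j$, entry $-1$ at $a$, and zeros elsewhere. For $h(x)>0$ define
$$\delta(x)=\sum_j\omega_j\langle b_j,K_{x,j}(x)\rangle.$$
Then $\delta(x)\le2$ and $\delta(x)\le\sqrt{2S(x,x)}$.

**Lemma 3** *Wherever $h>0$,*
$$\Delta(h-w)\le q\le e\,h\delta\qquad\text{and}\qquad\mathbb E_\pi\mathrm{gap}_\theta\le4\delta.$$

**Proof.** On the event $\psi_\theta(x)=j$ we have $\langle b_j,f_\theta(x)\rangle=\rho_a$. Also $\mathbb E_\pi\langle b_j,f_\theta(x)\rangle=h-R_j$. Hence
$$h\delta=(q-h^2)+h\sum_j\omega_jR_j.\tag{5}$$
Here $q\ge h^2$, and $R_j\ge h/e$ by Lemma 1. This gives $h\delta\ge q/e$. Taking expectations in $\rho_a^2\ge\Delta(\rho_a-\rho_a\mathbb 1\{\rho_a<\Delta\})$ gives $q\ge\Delta(h-w)$.

Finally, $\mathrm{gap}_\theta\le\rho_a+\rho_j$ for every $j\ne a$, and (5) gives $\delta\ge\sum_j\omega_jR_j\ge h/e$. Thus $\mathbb E_\pi\mathrm{gap}_\theta\le h+\sum_j\omega_jR_j\le(e+1)\delta$. □

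Lemma 3 shows that querying $x$ is informative about $x$ itself. A single point may have no mass, so the next two lemmas find queries that help many points at once.

**Lemma 4** *(i) If $T_\pi=0$ and $W_\pi(\Delta)=0$, then $G\ge\Delta^2\Phi_k(\pi)/(4e^3dk)$.*

*(ii) In general, for every integer $L\ge1$,*
$$\Delta\big(H-2^{-L}-W_\pi(\Delta)\big)\le16\sqrt{dkLGH}+15\,T_\pi.$$

The proof adapts the comparison of trace and Frobenius norm that Russo and Van Roy (2016) use for linear bandits. Part (ii) extends it to models that are only approximately finite-dimensional.

**Proof.** Let $\nu\le\mu$ be a measure on $\{h>0\}$. Take an orthonormal basis $(\varphi_i)$ of the image of $V$ in $L^2(\nu;\mathbb R^M)$, and let $\Pi g=\sum_i\langle g,\varphi_i\rangle_\nu\varphi_i$. Define
$$\ell(x)=\sum_i|\varphi_i(x)|^2,\qquad\sigma(x)=\int S(x,z)\,\nu(dz),$$
$$\xi_\theta=\tilde f_\theta-\Pi\tilde f_\theta,\qquad v(x)=\mathbb E_\pi|\xi_\theta(x)|^2.$$
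Then $\int\ell\,d\nu\le d$ and $|\Pi g(x)|\le\sqrt{\ell(x)}\,\|g\|_\nu$. By linearity,
$$r_{aj}K_{x,j}(x)=r_{aj}(\Pi K_{x,j})(x)+\mathbb E_\pi\big[\rho_a\mathbb 1\{\psi_\theta(x)=j\}\big(\xi_\theta(x)-\mathbb E_\pi\xi_\theta(x)\big)\big].$$
Take the inner product with $b_j$, which has norm $\sqrt2$, and sum over $j$. Cauchy–Schwarz and Lemma 3 give the pointwise bound
$$q/e\le h\delta\le h\sqrt{2\ell\sigma}+\sqrt{2qv}.\tag{6}$$

(i) Choose $d\nu=h^{1-\alpha}d\mu$ and let $Z=\nu(\mathcal X)$. The hypotheses give $v=0$ and $q\ge\Delta h$, $\nu$-almost everywhere. So (6) gives $\Delta/e\le\sqrt{2\ell\sigma}$. Lemma 2 gives $\int\sigma\,d\nu\le2kGZ$. Integrating and applying Cauchy–Schwarz,
$$\Delta Z/e\le\sqrt{4dkGZ}.$$
Since $Z\ge\Phi_k(\pi)/e$ by Lemma 1, the claim follows.

(ii) Using $\sqrt{2qv}\le q/(2e)+ev$ in (6), we get
$$q\le2e\,h\sqrt{2\ell\sigma}+2e^2v.\tag{7}$$
For $0\le i<L$, let $A_i=\{2^{-i-1}<h\le2^{-i}\}$ and $H_i=\int_{A_i}h\,d\mu$. On $A_i$, apply (7) with $\nu=\mu|_{A_i}$.

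We have $\int_{A_i}h\ell\,d\mu\le2^{-i}d$, and Lemma 2 gives $\int_{A_i}h\sigma\,d\mu\le2kG\mu(A_i)$. As $2^{-i}\mu(A_i)\le2H_i$,
$$\int_{A_i}h\sqrt{\ell\sigma}\,d\mu\le2\sqrt{dkGH_i}.$$
In $L^2(\mu|_{A_i})$, the local projection approximates $\tilde f_\theta$ at least as well as the restriction of its $L^2(\mu)$ projection onto $V$. The integrals of $v$ over the disjoint sets $A_i$ therefore sum to at most $T_\pi$. Since $\sum_i\sqrt{H_i}\le\sqrt{LH}$,
$$\int_{h>2^{-L}}q\,d\mu\le4\sqrt2\,e\sqrt{dkLGH}+2e^2T_\pi.$$
By Lemma 3, the left side is at least $\Delta(H-2^{-L}-W_\pi(\Delta))$. □

**Lemma 5** *For a Lipschitz problem, let $\Lambda(\Delta)=\sum_uN(u)/u^2$, summed over $u\in\{1,\frac12,\frac14,\dots\}$ with $u>\Delta/12$. Then*
$$H\le2W_\pi(\Delta)+36\,kG\,\Lambda(\Delta).$$

**Proof.** Where $h>0$ and $\delta\le\Delta/6$, Lemma 3 gives $h-w\le eh/6\le h/2$, so $h\le2w$. Every other point with $h>0$ belongs to $B_u=\{h>0,\ u<\delta\le2u\}$ for one of the listed values of $u$.

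For $z\in B_u$, Lemma 3 and Markov's inequality give $\pi\{\mathrm{gap}_\theta(z)\le16u\}\ge\frac12$. Any finite $\mathcal Z\subset B_u$ with pairwise distances above $u/6$ thus satisfies
$$|\mathcal Z|/2\le\mathbb E_\pi\#\{z\in\mathcal Z:\mathrm{gap}_\theta(z)\le16u\}\le N(u).$$
Choose such a set of maximum size. Every $x\in B_u$ is within $u/6$ of some $z\in\mathcal Z$.

Each $K_{x,j}$ is 2-Lipschitz, and hence so is $\sqrt{S(x,\cdot)}$. For this $z$,
$$\sqrt{S(x,z)}\ge u/\sqrt2-u/3\ge u/3.$$
Lemma 2 now gives
$$2N(u)G\ge\sum_{z\in\mathcal Z}U_k(z;\pi)\ge\frac{u^2}{18k}\int_{B_u}h\,d\mu.$$
Summing the resulting bounds on $\int_{B_u}h\,d\mu$ completes the proof. □

**Theorem 1** *Let $(\mathcal X,\mu)$ and $(\Theta,\pi^0)$ be arbitrary. Fix $k_*\le k_0\le k_1\le\cdots$, and let $x_n$ be greedy for $U_{k_n}$.*

*(a) If $\sum_t1/k_t=\infty$, then $\mathcal M(\pi^n)\to0$ a.s.*

*(b) If $T(d)=0$ and $W(\Delta)=0$, then for all $n$,*
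$$\mathcal E_n\le\exp\Big(1-\frac{\Delta^2}{200\,d}\sum_{t<n}\frac1{k_t}\Big).$$

*(c) Let $\varepsilon\in(0,1)$ and let $\Delta\in(0,1]$ satisfy $W(\Delta)\le\varepsilon/4$. Take either*

- *$\Gamma=4096\,d\,\Delta^{-2}\lceil\log_2(4/\varepsilon)\rceil$, for any $d\ge1$ with $T(d)\le\varepsilon\Delta/60$, or*
- *$\Gamma=72\,\Lambda(\Delta)$, if the problem is Lipschitz.*

*Then $\mathcal E_n\le\varepsilon$ whenever*
$$\sum_{t<n}\frac{\varepsilon^{1/k_t}}{k_t}\ge2e\,\Gamma\log\frac e\varepsilon.\tag{8}$$

**Proof.** Let $\bar\Phi_t,\bar H_t,\bar G_t$ be the expectations of $\Phi_k,H,G$ at $(\pi^t,k_t)$. Since $\Phi_k$ is nonincreasing in $k$ and the rule is greedy,
$$\bar\Phi_{t+1}\le\bar\Phi_t-\bar G_t/2.\tag{9}$$
Lemma 1 gives $\bar\Phi_0\le e$ and $\mathcal E_t\le\bar H_t\le\bar\Phi_t$.

For (b), (2) shows that the hypotheses of Lemma 4(i) hold a.s. at every step. Insert its conclusion into (9), use $8e^3<200$, and iterate.

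For (c), suppose that $\mathcal E_n>\varepsilon$. Then $\bar H_t>\varepsilon$ for all $t\le n$. We claim that
$$\bar G_t\ge\bar H_t/(k_t\Gamma).\tag{10}$$
For the first choice of $\Gamma$, take expectations in Lemma 4(ii) with $L=\lceil\log_2(4/\varepsilon)\rceil$. By (2) and Cauchy–Schwarz,
$$\Delta\bar H_t/4\le\Delta(\bar H_t-3\varepsilon/4)\le16\sqrt{dk_tL\bar G_t\bar H_t},$$
which gives (10). For the second choice, Lemma 5 gives $\bar H_t\le\varepsilon/2+36k_t\bar G_t\Lambda(\Delta)$, and (10) follows again.

By Lemma 1 and Jensen's inequality, $\bar\Phi_t\le e\bar H_t^{1-1/k_t}\le e\,\varepsilon^{-1/k_t}\bar H_t$. Together with (9) and (10), this yields
$$\bar\Phi_{t+1}\le\bar\Phi_t\exp\Big(-\frac{\varepsilon^{1/k_t}}{2e\,k_t\Gamma}\Big).$$
Under (8) we get $\mathcal E_n\le\bar\Phi_n\le\varepsilon$, a contradiction.

For (a), fix $\varepsilon\in(0,1)$ and take $\Delta=\varepsilon/4$. Choose $d$ with $T(d)\le\varepsilon\Delta/60$. Since $\varepsilon^{1/k_t}\ge\sqrt\varepsilon$, condition (8) eventually holds. Thus $\mathcal E_n\to0$, and Section 2.2 gives almost sure convergence. □

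The first choice in (c) is available for every problem and every $\varepsilon$. With the constant value $k=k_*+\log(1/\varepsilon)$, it shows that $O(d\Delta^{-2}\log^3(eM/\varepsilon))$ labels suffice, with an absolute implied constant.

The finite setting of Zhao et al. (2021a) is a special case of (b). Take $\Delta$ to be the smallest positive regret and $d=\min\{|\Theta|,(M-1)|\mathcal X|\}$. For constant $k$, Markov's inequality and the Borel–Cantelli lemma strengthen almost sure convergence to
$$\limsup_{n\to\infty}\frac1n\log\mathcal M(\pi^n)\le-\frac{\Delta^2}{200\,dk}\quad\text{a.s.}$$
On the problems of Proposition 2, Power MOCU with $k=2$ has $\mathcal E_n\le e^{1-n/9000}$. It needs $O(\log(1/\varepsilon))$ labels where Soft MOCU needs $\Omega(1/\varepsilon)$.

## 4 RESULTS ON BENCHMARK MODEL CLASSES

We now evaluate Theorem 1 on standard classes of problems. We then compare the resulting rates with arbitrary adaptive strategies and with random sampling.

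### 4.1 Rates with a Single Schedule

**Corollary 1** *Use $k_t=k_*+\log(t+1)$. Suppose $W(\Delta)\le A\Delta^{1+\beta}$ for all $\Delta\in(0,1]$, where $A\ge1$ and $\beta\ge0$. For $n\ge2$ the following bounds hold, with $C$ depending only on $A$, $\beta$, $M$ and the exponent $s>0$ or $\zeta\ge0$.*

| Additional assumption | Bound on $\mathcal E_n$ |
|---|---|
| (A) $T(d)=0$ | $C\,(d\log^3n/n)^{(1+\beta)/2}$ |
| (B) $T(d)\le Ad^{-s}$ for all $d\ge1$ | $C\,(\log^3n/n)^{s(1+\beta)/(2s+2+\beta)}$ |
| (C) Lipschitz, with $N(u)\le Au^{-\zeta}$ for $u\le1$ | $C\,(\log^2n/n)^{(1+\beta)/(2+\zeta)}$ |

**Proof.** Let $\varepsilon$ be the claimed bound. We may assume $\varepsilon<1$, and for large $C$ we have $\varepsilon\ge n^{-c}$ with $c=(1+\beta)/2$. For $t\ge n/2$ we have $k_t\ge\log n$. The left side of (8) is therefore at least $e^{-c}\lfloor n/2\rfloor/(k_*+\log n)$, and it suffices that $\Gamma$ be at most a small constant times $n/\log^2n$.

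Set $\Delta=(\varepsilon/(4A))^{1/(1+\beta)}$.

- In case (A), $\Gamma=O(d\Delta^{-2}\log n)$.
- In case (B), we can take $d=O(\Delta^{-(2+\beta)/s})$, so $\Gamma=O(\Delta^{-2-(2+\beta)/s}\log n)$.
- In case (C), summing a geometric series gives $\Gamma=O(\Delta^{-2-\zeta})$.

In each case the requirement holds when $C$ is large enough. □

For example, let the prior be any distribution on $\gamma$-Hölder functions on $[0,1]^D$, with $\gamma\le1$ and a common Hölder constant. The problem is Lipschitz for a multiple of the metric $|x-z|^\gamma$. For arbitrary $\mu$ we may take $\zeta=D/\gamma$, which gives the exponent $\gamma(1+\beta)/(2\gamma+D)$.

Suppose further that $\mu$ has a density bounded below and that every model satisfies $\mu\{\mathrm{gap}_\theta\le u\}\le Au^\beta$, where $\gamma\beta\le D$. Balls of radius $u/12$ around the points counted by $N(u)$ are disjoint, have mass $\Omega(u^{D/\gamma})$, and lie in $\{\mathrm{gap}_\theta\le17u\}$. We may then take $\zeta=D/\gamma-\beta$, and the exponent improves to $\gamma(1+\beta)/(2\gamma+D-\gamma\beta)$.

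These are the minimax exponents of Locatelli et al. (2017) and Minsker (2012), respectively. Here both are attained by the same myopic Bayesian rule.

### 4.2 Comparison with All Adaptive Strategies

Fix $d\ge1$, $\Delta\in(0,\frac12]$ and $\beta\ge0$, and consider the following binary problem on $\mathcal X=\{0,1,\dots,d\}$. Each $i\ge1$ has mass $\Delta^\beta/d$ and $p(1|i,\theta)=(1+\theta_i\Delta)/2$, where $\theta$ is uniform on $\{-1,1\}^d$. The point $0$ has the remaining mass and always has label 1.

**Theorem 2** *On this problem every strategy, including randomized and nonmyopic ones, satisfies*
$$\mathcal E_n\ge\tfrac14\Delta^{1+\beta}\exp(-4n\Delta^2/d).$$
*Random sampling from $\mu$ satisfies $\mathcal E_n\ge\frac14\Delta^{1+\beta}\exp(-4n\Delta^{2+\beta}/d)$.*

**Proof.** We use Assouad's method with the Bretagnolle–Huber inequality, which states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for all probability measures $P,Q$ and events $E$ (see Tsybakov, 2009, Chapter 2).

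Let $n_i$ count the queries at $i$, and let $\theta^{(i)}$ be $\theta$ with coordinate $i$ flipped. By the chain rule, the divergence between the laws of the history under $\theta$ and $\theta^{(i)}$ is
$$\mathbb E_\theta[n_i]\,\Delta\log\frac{1+\Delta}{1-\Delta}\le4\Delta^2\mathbb E_\theta[n_i].$$
The probabilities of predicting the suboptimal label at $i$ under these two models thus sum to at least $\frac12\exp(-4\Delta^2\mathbb E_\theta n_i)$. Each such mistake costs $\Delta^{1+\beta}/d$.

Average over $\theta$, sum over $i$, and apply Jensen's inequality with $\sum_in_i\le n$. For random sampling, use $\mathbb E_\theta n_i=n\Delta^\beta/d$ instead. □

This problem has $T(d)=0$ and $W(\Delta)=0$. For two classes and $k=2$, the exponent in Theorem 1(b) is therefore optimal up to an absolute constant.

The problem also satisfies $W(u)\le u^{1+\beta}$ for all $u\le1$. Each row of Corollary 1 is matched by a suitable choice of $d$ and $\Delta$, for $n$ large enough that $\Delta\le\frac12$:

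- **(A)** Take $\Delta=\sqrt{d/n}$.
- **(B)** Take $\Delta=n^{-s/(2s+2+\beta)}$ and $d=\lfloor\Delta^{-(2+\beta)/s}\rfloor$. The covariance has rank $d$ and trace $\Delta^{2+\beta}/2$, so $T(j)\le j^{-s}$ for all $j\ge1$.
- **(C)** Take $\Delta=n^{-1/(2+\zeta)}$ and $d=\lfloor\Delta^{-\zeta}\rfloor$. Place the points $1,\dots,d$ at mutual distance $2\Delta$ and at distance 2 from the point $0$. We may take $N(u)=d+1$ for $u\le12\Delta$ and $N(u)=2$ otherwise, so (C) holds with $A=2\cdot12^\zeta$.

In each case $n\Delta^2/d\le2$, so every strategy has $\mathcal E_n\ge e^{-8}\Delta^{1+\beta}/4$. All three rates are thus minimax optimal up to their logarithmic factors.

For random sampling in class (B), keep the same formula for $d$ and choose $\Delta=n^{-s/((s+1)(2+\beta))}$. Its worst-case error is $\Omega(n^{-s(1+\beta)/(2s+2+\beta+s\beta)})$. This is polynomially larger than the worst-case error of Power MOCU whenever $\beta>0$.

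## 5 CONCLUSIONS

Soft MOCU converges without any finiteness assumption, but no choice of its smoothing parameter prevents it from spending labels on irrelevant uncertainty. Power MOCU keeps the one-step-look-ahead form and makes the gain from a query proportional to the regret it can resolve. It converges for every prior. On the classes studied here, planning further ahead can improve its worst-case rate by at most logarithmic factors.

The finite-sample bounds average over the prior and assume exact posterior updates. The optimality is minimax over classes of priors and is not claimed for each individual prior. Removing the remaining logarithms and evaluating the rule empirically with approximate posteriors are left open.

## References

J. Bect, F. Bachoc, and D. Ginsbourger. A supermartingale approach to Gaussian process based sequential design of experiments. *Bernoulli*, 25(4A), 2019.

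Y. Chen, S. H. Hassani, and A. Krause. Near-optimal Bayesian active learning with correlated and noisy tests. In *AISTATS*, 2017.

H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23(4), 1952.

C. Gentile, Z. Wang, and T. Zhang. Fast rates in pool-based batch active learning. arXiv:2202.05448, 2022.

D. Golovin, A. Krause, and D. Ray. Near-optimal Bayesian active learning with noisy observations. In *NeurIPS*, 2010.

N. Houlsby, F. Huszár, Z. Ghahramani, and M. Lengyel. Bayesian active learning for classification and preference learning. arXiv:1112.5745, 2011.

R. Kleinberg, A. Slivkins, and E. Upfal. Multi-armed bandits in metric spaces. In *STOC*, 2008.

A. Locatelli, A. Carpentier, and S. Kpotufe. Adaptivity to noise parameters in nonparametric active learning. In *COLT*, 2017.

S. Minsker. Plug-in approach to active learning. *Journal of Machine Learning Research*, 13, 2012.

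S. Mussmann. The approximation ratio for the risk of myopic Bayesian active learning for linear regression. arXiv:2607.06642, 2026.

M. Naghshvar, T. Javidi, and K. Chaudhuri. Noisy Bayesian active learning. arXiv:1312.2315, 2013.

N. Roy and A. McCallum. Toward optimal active learning through sampling estimation of error reduction. In *ICML*, 2001.

D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research*, 17, 2016.

W. Tan, L. Du, and W. Buntine. Diversity enhanced active learning with strictly proper scoring rules. In *NeurIPS*, 2021.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

B.-J. Yoon, X. Qian, and E. R. Dougherty. Quantifying the objective cost of uncertainty in complex dynamical systems. *IEEE Transactions on Signal Processing*, 61(9), 2013.

G. Zhao, E. R. Dougherty, B.-J. Yoon, F. J. Alexander, and X. Qian. Bayesian active learning by soft mean objective cost of uncertainty. In *AISTATS*, 2021a.

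G. Zhao, E. R. Dougherty, B.-J. Yoon, F. J. Alexander, and X. Qian. Uncertainty-aware active learning for optimal Bayesian classifier. In *ICLR*, 2021b.
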